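# Source-Wise Identification of Product-Form Plumes With an Optimal Number of Training Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract -** We study the training of a sensor network that localizes a plume source by difference triangulation. The sensor errors have unknown distributions, may depend on the source, and may be correlated across sensors. Different measurements are independent. The known distribution-free guarantee bounds the probability of missing the source on average over source positions. We instead require a miss probability below $\epsilon$ at each source outside a fraction $\eta$ of the region. We also require a precision region no larger than the best one at stricter levels $\epsilon'<\epsilon$ and $\rho\eta$. Each requirement may fail with probability $\delta$. For $\epsilon\le 1/2$, $\delta\le1/4$, $\rho\le1-\eta$ and a source distribution with a density, we determine the least number of laboratory measurements up to a factor $1+o(1)$ as $\eta\to0$, uniformly in the other parameters. A sequential procedure attains this number, and no adaptive procedure does better. When $\epsilon'/\epsilon$ and $\rho$ are fixed in $(0,1)$, every design chosen in advance needs more measurements by a factor of order at least $\ln(1/\eta)$.

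**Keywords:** Sensor network, plume identification, difference triangulation, conditional coverage, sequential training, sample size.

## 1 Introduction

A network that monitors chemical or radiological releases should report a small region containing the origin of the plume. Rao [1] showed how to train such a network without knowing its error distributions and without releasing a plume. The plume equation gives the intensities that a hypothetical source would produce, and the sensors are exposed to them in a laboratory. The readings then determine the precision value $\gamma$ of the Difference Triangulation Method (DTM). The main result of [1] is that

$$l=\frac{64}{\epsilon^2}\left[8\ln\frac{24}{\epsilon}+\ln\frac1{4\delta}\right]\tag{1}$$

measurements give a miss probability of at most $\epsilon$ with confidence $1-\delta$.

The uniform convergence argument behind (1) controls the miss probability averaged over the distribution of the training sources. For that criterion, the tolerance limits of Wilks [2] already reduce (1) to $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$. The same bound underlies training-conditional conformal prediction [3]. An average, however, can conceal a part of the region in which every source is missed. Forcing the average below $\eta\epsilon$ limits such a part to a fraction $\eta$, but can make the reported region uselessly large (Section 4).

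A laboratory can repeat a measurement at the same source, and repetition allows stronger conclusions. Lee, Barber and Willett [4] use it to bound the second moment of the conditional miss probability. Park, Dobriban, Lee and Bastani [5] obtain a guarantee for most tasks in meta-learning, and our reliability criterion is of their form. These methods do not choose the number of repetitions from the observations.

The closest adaptive result is due to Lee and Valiant [6]. They determine, up to constant factors, the number of flips needed to estimate the fraction of positive coins when all biases avoid a gap around $1/2$. They also prove a logarithmic loss for non-adaptive designs. In our terms, their problem concerns one fixed $\gamma$. Here $\gamma$ must be selected from a continuum, no gap can be assumed, and we seek the leading constant. Wang et al. [7] estimate quantiles adaptively, under Gaussian noise and smoothness assumptions.

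We strengthen the theorem of [1] in three ways:

(i) the miss probability is bounded at each source outside a prescribed fraction of the region;

(ii) the trained precision value is at most that of an oracle that knows the sensor distributions and works at stricter levels; and

(iii) the sample size is optimal among all adaptive procedures, including its leading constant as the excepted fraction tends to zero.

For small $\epsilon$, these guarantees and the original one cost fewer measurements than (1).

Several ingredients are borrowed. Abandoning a source when a likelihood ratio falls is the rule used in quickest search [8, 9]. Correcting for early abandonment by random-walk probabilities appears in [6]. Our constant is Lorden's $L$-number [10]. Revealing hidden labels to an algorithm is a familiar lower-bound device in noisy computation [11]. We combine these in two constructions: a screen that thins the sources at an exactly known rate for all relevant $\gamma$ at once, and a simulation of any adaptive procedure from a single Poisson count.

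Section 2 recalls the model. Section 3 gives the training procedure and its analysis. Section 4 compares it with designs fixed in advance.

## 2 Difference Triangulation Method

A product-form plume has intensity $I(r,t)=A(t)e^{-r}$ at distance $r$ from its source $s$. We fix an observation time with $A(t)>0$. For sensors $S_1,S_2,S_3$, put $\Delta_{1j}(x)=d(x,S_1)-d(x,S_j)$. Ideal readings satisfy $\ln(I_j/I_1)=\Delta_{1j}(s)$, so that $s$ lies on two hyperbolic curves.

Given positive readings $M=(M_1,M_2,M_3)$, the precision region is

$$R_\gamma(M)=\{x:\ |\Delta_{1j}(x)-\ln(M_j/M_1)|\le\gamma,\ j=2,3\}.$$

This is the distorted box of [1], centered at the intersection of the measured curves when they meet. It misses $s$ exactly when the *score*

$$Z=\max_{j=2,3}|\Delta_{1j}(s)-\ln(M_j/M_1)|$$

exceeds $\gamma$. In the laboratory $s$ is known, so $Z$ is observed.

A *measurement* at $s$ is one triple $M$. Given all earlier measurements, it has an unknown law $P_s$, which is assumed only to be measurable in $s$. The miss probability at $s$ is

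$$p_s(\gamma)=P_s\{Z>\gamma\},\qquad \gamma\in[0,\infty].$$

Our upper bounds use only the scores. They therefore also hold for more sensors, or when $s$ includes the observation time.

## 3 Sensor Network Training

Let $\mu$ be a known probability distribution on the monitoring region, such as normalized area. Throughout,

$$0\le\epsilon'<\epsilon\le\tfrac12,\qquad 0<\eta\le\tfrac12,\qquad 0\le\rho\le1-\eta,\qquad 0<\delta\le\tfrac14.\tag{2}$$

Call $\gamma$ *reliable* if $\mu\{s:p_s(\gamma)\ge\epsilon\}<\eta$. The *oracle precision* is

$$\gamma^*=\min\{\gamma\in[0,\infty]:\ \mu\{s:p_s(\gamma)>\epsilon'\}\le\rho\eta\},$$

where the minimum exists by right continuity.

A procedure with budget $l$ makes at most $l$ measurements and returns $\hat\gamma\in[0,\infty]$. It may randomize and may choose each source using earlier readings. We require, for every family $(P_s)$,

$$P\{\hat\gamma\text{ is not reliable}\}\le\delta,\qquad P\{\hat\gamma>\gamma^*\}\le\delta.\tag{3}$$

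Let $l^*$ be the least budget for which (3) is achievable. It is governed by two quantities.

First, for $0\le a<b<1$, let $\omega_n(a,b)$ be one minus the total variation distance between $\mathrm{Bin}(n,a)$ and $\mathrm{Bin}(n,b)$. Lorden's number is

$$L(a,b)=\exp\Big(-\sum_{n\ge1}\frac{\omega_n(a,b)}n\Big).$$

Second, let $\beta(\lambda,\rho)$ be the minimax error probability for testing $\mathrm{Poi}(\rho\lambda)$ against $\mathrm{Poi}(\lambda)$. By the Neyman–Pearson lemma, there is a random integer $k\ge0$, independent of the count and taking at most two consecutive values, such that

$$P\{\mathrm{Poi}(\rho\lambda)\ge k\}=P\{\mathrm{Poi}(\lambda)<k\}=\beta(\lambda,\rho).\tag{4}$$

Define $\lambda^*=\lambda^*(\rho,\delta)$ by $\beta(\lambda^*,\rho)=\delta$. We will show that $l^*\sim\lambda^*/(\eta L(\epsilon',\epsilon))$.

We use standard facts about the affinity $\mathcal A=\sum\sqrt{PQ}$ of two laws. Their total variation distance lies between $1-\mathcal A$ and $\sqrt{1-\mathcal A^2}$. Hence a test with both errors at most $\delta\le1/4$ exists only if

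$$\mathcal A^2\le4\delta(1-\delta)\le\delta^{1/5}.\tag{5}$$

Two Bernoulli laws have affinity $\cos\varphi$, where $\varphi=\varphi(a,b)=\arcsin\sqrt b-\arcsin\sqrt a$. Therefore

$$1-\varphi\sqrt n\le\omega_n(a,b)\le\cos^n\varphi\le e^{-n\varphi^2/2}.\tag{6}$$

### 3.1 Training Procedure

The procedure takes a budget and a parameter $\lambda\ge1$. With $\varphi=\varphi(\epsilon',\epsilon)$, put

$$\kappa=\min\{\eta^{1/12},\tfrac14\},\quad w=\sqrt\eta,\quad \xi=\eta^8,\quad \rho_+=\rho+2\eta^7,\quad m=\left\lceil\frac{2\ln(1/\xi)}{\kappa^2\varphi^2}\right\rceil.$$

Define $\epsilon'<\epsilon_1<\epsilon_2<\epsilon$ by $\varphi(\epsilon',\epsilon_1)=\varphi(\epsilon_2,\epsilon)=\kappa\varphi$. By (6), likelihood ratio tests provide $r_0,r\in\{1,\dots,m\}$ with

$$\begin{aligned}P\{\mathrm{Bin}(m,\epsilon')\ge r_0\}+P\{\mathrm{Bin}(m,\epsilon_1)<r_0\}&\le\xi,\\ P\{\mathrm{Bin}(m,\epsilon_2)\ge r\}+P\{\mathrm{Bin}(m,\epsilon)<r\}&\le\xi.\end{aligned}\tag{7}$$

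For a binary sequence, let $\Lambda_n$ be the likelihood ratio of Bernoulli$(\epsilon_2)$ to Bernoulli$(\epsilon_1)$ on its first $n$ terms. A sequence of length $m$ *passes* if $\Lambda_n>1-\kappa$ for all $n\le m$. Among the sequences with $j$ ones, let $\pi(j)$ be the fraction that pass. Changing a random zero to a one shows that $\pi$ is nondecreasing. Put $c=\pi(r)$, which is positive by (10) below.

(i) **Pilot.** Draw $n_0=\lceil\lambda\eta^{-3/4}\rceil$ sources from $\mu$. Measure each $m$ times and record its $r_0$-th largest score. Let $\gamma_0$ be the $\lceil wn_0\rceil$-th largest recorded value.

(ii) **Screening.** Draw a Poisson number of new sources from $\mu$, with mean $\lambda/((1-\xi)\eta c)$. At each, observe the indicators $1\{Z>\gamma_0\}$ one at a time, up to $m$ times. Abandon the source as soon as $\Lambda_n\le1-\kappa$.

(iii) **Thinning.** If a source passes with $j\ge r$ ones, retain its $r$-th largest score with probability $c/\pi(j)$. Retain nothing from the other sources.

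(iv) **Output.** Draw $k$ as in (4) for $(\lambda,\rho_+)$. Return the $k$-th largest retained value, or $\gamma_0$ if fewer than $k$ were retained. Return $\infty$ if $k=0$ or if the budget runs out.

### 3.2 Performance Analysis

We state the sample size first and derive it from the finite-sample bounds of Theorem 3. Unless arguments are shown, $L=L(\epsilon',\epsilon)$.

**Theorem 1** *Let $\mu$ have a density. As $\eta\to0$,*

$$l^*=(1+o(1))\,\frac{\lambda^*(\rho,\delta)}{\eta\,L(\epsilon',\epsilon)},\tag{8}$$

*uniformly in $\mu$ and in $\epsilon',\epsilon,\rho,\delta$ satisfying (2). Throughout the range (2), with absolute constants,*

$$l^*=\Theta\left(\frac{\epsilon}{(\epsilon-\epsilon')^2}\cdot\frac{\ln(1/\delta)}{\eta(1-\rho)^2}\right).\tag{9}$$

*Both upper bounds hold for every $\mu$.*

The first part of the next corollary compares directly with (1).

**Corollary 2** *Let $\delta\le1/4$.*

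*(a) There is an absolute $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and any $\mu$, a budget of $56\epsilon^{-2}\ln(1/\delta)$ gives each of the following with probability at least $1-\delta$:*

- *$p_s(\hat\gamma)<\epsilon/2$ outside a set of measure less than $\epsilon/2$, and hence $\int p_s(\hat\gamma)\,d\mu<\epsilon$;*
- *$\hat\gamma$ is at most every $\gamma$ for which $\mu\{s:p_s(\gamma)>\epsilon/10\}\le\epsilon/10$.*

*(b) For $G$ candidate source sites and $0\le\epsilon'<\epsilon\le1/2$, a budget of $(1+o(1))G\ln(1/\delta)/L$, as $G\to\infty$, gives each of the following with probability at least $1-\delta$:*

- *$p_s(\hat\gamma)<\epsilon$ at every site;*
- *$\hat\gamma\le\min\{\gamma:\max_sp_s(\gamma)\le\epsilon'\}$.*

**Theorem 3** *There are absolute constants $C,\eta_0>0$ such that the following hold under (2) when $\eta\le\eta_0$.*

*(a) Let $\lambda\ge1$ and let $\mu$ be arbitrary. For the procedure of Section 3.1 with budget $(1+C\eta^{1/24})\lambda/(\eta L)$, both probabilities in (3) are at most*

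$$\beta(\lambda,\rho_+)+3\exp(-\lambda\eta^{-1/4}/6).$$

*(b) Let $\lambda>0$ and let $\mu$ have a density. If some procedure with budget $l\le\lambda/(\eta L)$ satisfies (3), then, with $\rho_-=\rho(1-\eta)/(1-\rho\eta)$,*

$$\beta\big((1+C\eta^{1/8})\lambda,\rho_-\big)\le\delta^{1-\eta^{1/8}}\exp\big(576\eta^{5/8}\lambda(1-\rho)^2\big)+\exp(-\lambda\eta^{-1/4}).$$

The proofs need one lemma on $L$ and one on $\beta$. In the first, $P_a$ and $E_a$ refer to Bernoulli$(a)$ trials. We write $f$ and $\Lambda_n$ for the one-step and $n$-step likelihood ratios of $P_b$ to $P_a$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma 4** *Let $0\le a<b<1$, $L=L(a,b)$, $\varphi=\varphi(a,b)$ and $0<\kappa\le1/4$.*

*(a) $1-\cos\varphi\le L\le e^2\varphi^2$.*

*(b) If $\varphi(a,a_1)=\varphi(b_1,b)=\kappa\varphi$, then $L(a_1,b_1)\ge e^{-11\sqrt\kappa}L$.*

*(c) $(1-b)\,\mathrm{kl}(a,b)\le L\le\mathrm{kl}(a,b)$.*

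*(d) If $a>0$ and $\tau=\inf\{n:\Lambda_n\le1-\kappa\}$, then $P_b\{\tau=\infty\}\ge\max\{\kappa,\ (1-\kappa)L\,E_a\tau\}$.*

*(e) If $a>0$, there is a 1-Lipschitz function $W\ge0$ with $W(1)=0$ such that, for $x>0$ and $y\ge K\ge1$,*

$$E_aW(xf)\le W(x)+L,\qquad W(y)-W(K)\ge(1-1/K)(y-K).$$

**Proof** (a) The lower bound follows from $\omega_n\le\cos^n\varphi$. The upper bound follows from (6) and

$$\sum_{n\le\varphi^{-2}}\frac{1-\varphi\sqrt n}{n}\ge\ln\varphi^{-2}-2.$$

(b) By the triangle inequality and (6), $\omega_n(a_1,b_1)-\omega_n(a,b)\le2\kappa\varphi\sqrt n$. This difference is also at most $e^{-n\varphi^2/8}$. Bounding it by the geometric mean of the two gives

$$\ln\frac{L}{L(a_1,b_1)}\le\sqrt{2\kappa}\sum_{n\ge1}\frac{(n\varphi^2)^{1/4}}ne^{-n\varphi^2/16}\le\sqrt{2\kappa}\int_0^\infty x^{-3/4}e^{-x/16}dx\le11\sqrt\kappa.$$

For the remaining parts we use the power series identities of Sparre Andersen and Spitzer [12; 13, Chapters XII and XVIII]. For a random walk $U_n$ with bounded steps and $U_0=0$, they read

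$$\sum_{n\ge0}z^nP\{U_1,\dots,U_n>0\}=\exp\sum_{n\ge1}\frac{z^n}nP\{U_n>0\},$$

$$\sum_{n\ge0}z^nE\max_{0\le j\le n}e^{U_j}=\exp\sum_{n\ge1}\frac{z^n}nE\max(1,e^{U_n}).$$

(c) If $a=0$, then $\omega_n=(1-b)^n$ and $L=b$, which satisfies the claim. Otherwise let $\sigma=\inf\{n\ge1:\Lambda_n\le1\}$. Letting $z\uparrow1$ in the first identity gives

$$E_a\sigma=\exp\sum_n\frac{P_a\{\Lambda_n>1\}}n,\qquad P_b\{\sigma=\infty\}=\exp\Big(-\sum_n\frac{P_b\{\Lambda_n\le1\}}n\Big).$$

The two probabilities inside the sums add up to $\omega_n$. Thus

$$1-E_a\Lambda_\sigma=P_b\{\sigma=\infty\}=L\,E_a\sigma.$$

Wald's identity gives $E_a[-\ln\Lambda_\sigma]=\mathrm{kl}(a,b)E_a\sigma$. Now use $1-b\le\Lambda_\sigma\le1$ and $-x\ln x\le1-x\le-\ln x$.

(d) We have $P_b\{\tau=\infty\}=1-E_a\Lambda_\tau\ge\kappa$. Let $0=\sigma_0<\sigma_1<\cdots$ be the weak descending ladder epochs of $\Lambda$. Then $\tau=\sigma_\nu$, where $\nu$ is a stopping time for the independent ladder blocks, so $E_a\tau=E_a\nu\,E_a\sigma$. Telescoping over the blocks gives

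$$1-E_a\Lambda_\tau=(1-E_a\Lambda_\sigma)\,E_a\sum_{j<\nu}\Lambda_{\sigma_j}\ge L\,E_a\sigma\,(1-\kappa)E_a\nu.$$

(e) Work under $P_b$, where $1/\Lambda_n$ is a martingale with mean one. Put $H_n=\max_{0\le j\le n}1/\Lambda_j$, $H=\lim H_n$ and $W(x)=E_b(x-H)^+$. Since $H\ge1$ and $P_b\{H>K\}\le1/K$, only the bound on $E_aW(xf)$ needs proof.

With $f$ independent of the walk, $H_{n+1}$ has the law of $\max(1,H_n/f)$. Hence

$$E_bH_{n+1}-E_bH_n=E_b(1-H_n/f)^+\longrightarrow g:=E_b(1-H/f)^+.$$

Since $E_b\max(1,1/\Lambda_n)=2-\omega_n$, the second identity gives

$$(1-z)^2\sum_nz^nE_bH_n=\exp\Big(-\sum_n z^n\omega_n/n\Big).$$

Letting $z\uparrow1$ shows that $g=L$. Finally,

$$E_aW(xf)=E_b(x-H/f)^+\le E_b\big(x-\max(1,H/f)\big)^++g=W(x)+L.\qquad\square$$

**Lemma 5** *For $\rho\in[0,1)$, the function $\beta$ is continuous, nondecreasing in $\rho$ and strictly decreasing in $\lambda$. For $\delta\le1/4$ the following hold.*

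*(a) $\lambda^*(\rho,\delta)\ge\lambda^*(0,\delta)=\ln\frac{1-\delta}{\delta}>1$, and $\frac15\ln\frac1\delta\le(1-\sqrt\rho)^2\lambda^*\le2\ln\frac1\delta$.*

*(b) Along any sequence of pairs $(\rho,\delta)$, let $\tilde\lambda/\lambda^*\to\alpha\in(0,\infty)$ and $(1-\tilde\rho)/(1-\rho)\to1$, with $\tilde\rho\in[0,1)$. Then $\ln\beta(\tilde\lambda,\tilde\rho)/\ln\delta$ has lower limit greater than 1 if $\alpha>1$, and upper limit less than 1 if $\alpha<1$.*

**Proof** Poisson laws are continuous in total variation, so $\beta$ is continuous. Monotonicity in $\rho$ follows from (4), as does $\beta(\lambda,0)=1/(1+e^\lambda)$.

Let $\rho>0$ and $\lambda_2>\lambda_1$. Thinning the count turns the optimal test at $\lambda_1$ into a test at $\lambda_2$ with the same errors. That test randomizes at every large count, so it is not a Neyman–Pearson test. One of its errors can therefore be strictly reduced, and mixing with a constant test then reduces both. This proves strict monotonicity.

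The affinity of the two Poisson laws is $\mathcal A=\exp(-\lambda(1-\sqrt\rho)^2/2)$. Part (a) follows from the above, $\beta\le\mathcal A$ and (5).

For (b), put $u=\lambda^*(1-\rho)^2$, which is bounded away from zero by (a). It suffices to treat subsequences with $u\to u_0\in(0,\infty]$ and $\rho\to\rho_0\in[0,1]$. The perturbation multiplies $u$ by $\alpha+o(1)$ and preserves $\rho_0$.

- If $u_0<\infty$ and $\rho_0<1$, continuity and strict monotonicity apply.
- If $u_0=\infty$ and $\rho_0<1$, Chernoff's theorem gives, for fixed $\rho$, that $-\lambda^{-1}\ln\beta\to\sup_{0<t<1}(1-t+t\rho-\rho^t)$. This limit is positive and continuous on $[0,1)$. By monotonicity, the convergence also holds when $\rho\to\rho_0$.
- If $\rho_0=1$, note that $\beta$ lies between the two errors of the test that cuts midway between the means. For $u_0<\infty$, the central limit theorem gives $\beta\to\Phi(-\sqrt{u_0}/2)$, where $\Phi$ is the standard normal distribution function. For $u_0=\infty$, Poisson moderate deviations give $-\ln\beta\sim u/8$.

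In every case the ratio of logarithms has a limit strictly on the same side of 1 as $\alpha$. $\square$

**Proof of Theorem 3(a)** We analyze the procedure without its budget and then bound the probability of exceeding the budget. Let $\tau$ be as in Lemma 4(d) for $(\epsilon_1,\epsilon_2)$, and put $c_1=P_{\epsilon_2}\{\tau=\infty\}$. Monotonicity of $\pi$ and (7) give

$$\kappa\le c_1\le E\,\pi(\mathrm{Bin}(m,\epsilon_2))\le c+\xi.\tag{10}$$

*The thinning is exact.* Condition on the pilot. Imagine that all $m$ scores of each new source are generated, whether or not they are observed, and let $Y$ be the $r$-th largest. Given the multiset of scores, their order is uniform. The source thus passes with probability $\pi(j)$, where $j$ counts the scores above $\gamma_0$.

Since $j\ge r$ exactly when $Y>\gamma_0$, the value $Y$ is retained with conditional probability $c\,1\{Y>\gamma_0\}$. So for every $\gamma\ge\gamma_0$, the number $N(\gamma)$ of retained values above $\gamma$ is Poisson with mean

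$$\frac{\lambda\,P\{Y>\gamma\}}{(1-\xi)\eta}.$$

*Reliability.* If $\gamma$ is not reliable, (7) gives $P\{Y>\gamma\}\ge(1-\xi)\eta$. The event $\hat\gamma\le\gamma$ requires $\gamma_0\le\gamma$ and $N(\gamma)<k$, so it has probability at most $\beta(\lambda,\rho_+)$. The unreliable values form an initial interval of $[0,\infty)$. Taking the supremum over this interval bounds the first probability in (3). Running out of budget returns $\infty$, which is reliable.

*Precision.* By (7), $P\{Y>\gamma^*\}\le\rho\eta+\xi$. If $\gamma_0\le\gamma^*$, the mean of $N(\gamma^*)$ is therefore at most $\rho_+\lambda$. In that case $\hat\gamma>\gamma^*$ has conditional probability at most $\beta(\lambda,\rho_+)$.

Each pilot value exceeds $\gamma^*$ with probability at most $\rho\eta+\xi\le w/2$. The binomial Chernoff bound gives $P\{\gamma_0>\gamma^*\}\le e^{-wn_0/6}$.

*Budget.* If $\mu\{p_s(\gamma)>\epsilon_1\}>4w$, each pilot value exceeds $\gamma$ with probability at least $2w$. Hence $P\{\gamma_0\le\gamma\}\le e^{-wn_0/4}$. These values of $\gamma$ also form an initial interval. So, except with probability $e^{-wn_0/4}$,

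$$\mu\{s:p_s(\gamma_0)>\epsilon_1\}\le4w.$$

Condition on such a pilot. A source with $p_s(\gamma_0)\le\epsilon_1$ costs at most $E_{\epsilon_1}\tau$ measurements on average, by monotone coupling. Every source costs at most $m$. By (10) and Lemma 4(b,d), the mean cost of step (ii) is at most

$$\frac{\lambda}{(1-\xi)\eta}\left[\frac{e^{11\sqrt\kappa}}{(1-\xi/\kappa)(1-\kappa)L}+\frac{8wm}{\kappa}\right]=:\bar l.$$

Lemma 4(a) gives $mL=O(\kappa^{-2}\ln(1/\eta))$. For small $\eta$ we have $\kappa=\eta^{1/12}$, so $\bar l=(1+O(\eta^{1/24}))\lambda/(\eta L)$.

The cost of step (ii) is compound Poisson with jumps in $[0,m]$. It exceeds $(1+\kappa)\bar l$ with probability at most $\exp(-\kappa^2\bar l/(3m))$. The quantity $\kappa^2\bar l/m$ is at least of order $\lambda\eta^{-2/3}/\ln(1/\eta)$, so this probability is at most $\exp(-\lambda\eta^{-1/4})$ for small $\eta$.

The pilot costs $n_0m=O(\eta^{1/12}\ln(1/\eta))\,\lambda/(\eta L)$. Adding the costs, and adding the failure probabilities with $wn_0\ge\lambda\eta^{-1/4}$, proves (a). $\square$

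**Proof of Theorem 3(b)** *Step 1: a testing problem.* Divide the region into $J$ annuli around $S_1$ of equal $\mu$-measure, each labeled good or bad. Sensors $S_2$ and $S_3$ are ideal. Sensor $S_1$ reports $I_1e^Z$, where $Z$ is Bernoulli with mean $a=\epsilon'$ on good annuli and $b=\epsilon$ on bad ones. Its error law thus depends only on its own intensity, and the score equals $Z$.

If at least a fraction $\eta$ of the annuli is bad, every reliable value is at least 1. If at most a fraction $\rho\eta$ is bad, then $\gamma^*=0$. So the event $\{\hat\gamma\ge1\}$ separates these cases with errors at most $\delta$.

Now make the annuli bad independently with probability $\theta$. At most $l$ annuli are examined, so changing $\theta$ by $t$ changes the law of the observations by at most $lt$ in total variation. Apply the law of large numbers with $\theta$ slightly above $\eta$, and with $\theta$ slightly below $\rho\eta$ (equal to zero if $\rho=0$). For any $\delta'>\delta$ and large $J$, we obtain a test of $\theta=\rho\eta$ against $\theta=\eta$ with errors less than $\delta'$.

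If $\epsilon'=0$, replace $a$ by a sufficiently small positive number. The errors change by at most $la$. Also $L(a,b)\le L(0,b)$, because $\omega_n(a,b)\ge(1-b)^n$. We may thus assume that $a>0$ and $L(a,b)\le L$.

*Step 2: announcements.* Put $K=\eta^{-1/8}$. Let $q=\eta/(1-\eta)$ and $q'=\rho\eta/(1-\rho\eta)$ be the two prior odds. Take $\eta_0$ small enough that $K\ge2$ and $2qK^2\le1$.

Give each annulus a state $x$, initially 1. An outcome $z$ changes it to $x_z=\min(K,xf(z))$. If the annulus is bad, this fact is then announced with probability $1-x_z/(xf(z))$. We add announcements to the record; the test may ignore them.

For one annulus, a history without an announcement is $x$ times as likely when the annulus is bad as when it is good. The likelihood factors over annuli. So under prior odds $q$, an unannounced annulus has posterior odds $qx$. Put $h=E_a(xf-K)^+\le x$ and $\bar x=E_ax_z$. The next measurement of this annulus behaves as follows.

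- An announcement occurs with probability $qh/(1+qx)$.
- Given an announcement, the law of $z$ is proportional to $P_a(z)(xf(z)-K)^+$, and all later outcomes there are Bernoulli$(b)$. Neither law involves $q$.
- Given no announcement, $z$ has law
$$Q_q(z)=P_a(z)\frac{1+qx_z}{1+q\bar x}=P_a(z)\Big[1+\frac{q}{1+q\bar x}(x_z-\bar x)\Big].$$

The same holds with $q'$ in place of $q$. Both $Q_q/P_a$ and $Q_{q'}/P_a$ lie in $[1/2,2]$.

We have $|x_z-x|\le K\min(1,|f-1|)\le3K|\sqrt f-1|$. Lemma 4(a) gives $E_a(\sqrt f-1)^2\le2L$, and hence

$$\mathrm{Var}_a(x_z)\le E_a(x_z-x)^2\le B:=18K^2L.\tag{11}$$

*Step 3: only announcements are informative.* Let $P$ be the law of the record under odds $q$. Define $\tilde P$ by replacing $Q_q$ with $Q_{q'}$ at each step, leaving the announcement probabilities unchanged.

Each nontrivial factor of $d\tilde P/dP$ has the form $1+y=Q_{q'}/Q_q$, where

$$E_{Q_q}y=0,\qquad E_{Q_q}y^2\le2(q-q')^2B,\qquad K|y|\le1.$$

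Since $(1+y)^K\le1+Ky+K^2y^2$, successive conditioning yields

$$E_P(d\tilde P/dP)^K\le\exp\big(2lK^2(q-q')^2B\big).$$

Now use Hölder's inequality, $q-q'\le4\eta(1-\rho)$ and $lL\le\lambda/\eta$. The error of the test under $\tilde P$ is at most

$$\delta'^{\,1-1/K}\exp\big(576\eta^{5/8}\lambda(1-\rho)^2\big).\tag{12}$$

Its error under odds $q'$ is at most $\delta'$, and so is also bounded by (12).

*Step 4: simulation from a Poisson process.* Suppose that we are given a Poisson process on $[0,\infty)$ whose rate is either $q$ or $q'$. When measurement $n$ concerns an unannounced annulus in state $x$, do the following.

1. Draw $z$ from $Q_{q'}$ and update the state to $x_z$.
2. Independently, let $t_n$ be exponential with mean $x$ with probability $h/x$, and zero otherwise.
3. Inspect the next unused stretch of length $t_n$. If it is empty, report $z$. Otherwise make an announcement and report an outcome from the announcement law.

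For an announced annulus, report a Bernoulli$(b)$ outcome, leave the state unchanged and put $t_n=0$.

At rate $q$, an announcement has probability $(h/x)\,qx/(1+qx)$, as required. The simulation therefore has law $\tilde P$ at rate $q$. At rate $q'$ it has the true law for odds $q'$.

*Step 5: the length inspected.* We bound $T=\sum_n t_n$ at either rate. Put $v=1-1/K$, $w=\sqrt\eta$ and $v'=v(1-wK)$. Let $D_n=W(x_z)-W(x)$, with $D_n=0$ for an announced annulus. Then $\sum_n D_n\ge0$, because $W\ge0$ and $W(1)=0$.

For an unannounced annulus, Lemma 4(e) gives $E_aD_n\le L-vh$. By (11) and the Cauchy–Schwarz inequality,

$$E_{Q_{q'}}D_n\le L-vh+q'B,\qquad E_{Q_{q'}}D_n^2\le2B,\qquad |wD_n|\le1.$$

Moreover,

$$Ee^{wv't_n}=1+\frac{wv'h}{1-wv'x}\le e^{wvh}.$$

The terms in $h$ cancel when we multiply the two exponential moments:

$$E\big[e^{w(v't_n+D_n)}\mid\text{past}\big]\le e^{w(L+q'B+2wB)}\le e^{wL(1+72\eta^{1/4})}.$$

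It follows that $Ee^{wv'T}\le\exp(w(1+72\eta^{1/4})\lambda/\eta)$. Markov's inequality gives

$$P\{T>t\}\le\exp(-\lambda\eta^{-1/4})\quad\text{for}\quad t=\frac{(1+73\eta^{1/4})\lambda}{\eta v'}.\tag{13}$$

Given only the number of points in $[0,t]$, we can place them uniformly and run the simulation, answering arbitrarily if it passes $t$. This tests $\mathrm{Poi}(q't)$ against $\mathrm{Poi}(qt)$, with errors bounded by the sum of the bounds in (12) and (13). Finally, $qt=(1+O(\eta^{1/8}))\lambda$ and $q'/q=\rho_-$. Let $\delta'\downarrow\delta$. $\square$

**Proof of Theorem 1** Take any sequence of parameters satisfying (2) with $\eta\to0$. Both $(1-\rho_+)/(1-\rho)$ and $(1-\rho_-)/(1-\rho)$ tend to 1. By Lemma 5(a),

$$\lambda^*\ge\tfrac15\ln(1/\delta),\qquad \lambda^*(1-\rho)^2\le8\ln(1/\delta).$$

Fix $\alpha>1$ and use Theorem 3(a) with $\lambda=\alpha\lambda^*$. By Lemma 5(b), the failure probabilities are eventually at most $\delta^{1+g}+3\delta^{\eta^{-1/4}/30}$ for some $g>0$. Since $\delta\le1/4$, this is eventually at most $\delta$.

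Now fix $\alpha<1$ and suppose that $l^*\le\alpha\lambda^*/(\eta L)$ along a subsequence. Theorem 3(b) gives $\beta((\alpha+o(1))\lambda^*,\rho_-)\le\delta^{1-o(1)}$, which contradicts Lemma 5(b). The sequence was arbitrary, so (8) holds uniformly.

For $\epsilon\le1/2$, Lemma 4(a) shows that $L$, $\varphi^2$ and $(\epsilon-\epsilon')^2/\epsilon$ have the same order. With Lemma 5(a), this gives (9) for $\eta$ below an absolute constant $\eta_1$. For $\eta\ge\eta_1$ we also have $1-\rho\ge\eta_1$, so it remains to show that $l^*=\Theta(\varphi^{-2}\ln(1/\delta))$.

For the upper bound, omit the pilot and the screen: set $\gamma_0=0$ and $c=1$, measure every source $m=O(\varphi^{-2})$ times, and retain every $Y>0$. Take $\lambda$ to be a large constant times $\ln(1/\delta)$, and allow a budget of twice the mean cost. Then $\beta(\lambda,\rho_+)$ and the probability of exceeding the budget are each at most $\delta/2$.

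For the lower bound, compare the cases in which all annuli are good and all are bad. By (5), $\cos^{2l}\varphi\le\delta^{1/5}$. Since $\varphi\le\pi/4$, this forces $l\ge\ln(1/\delta)/(10\varphi^2)$. $\square$

**Proof of Corollary 2** For (a), apply (8) with miss levels $\epsilon/10$ and $\epsilon/2$, $\eta=\epsilon/2$ and $\rho=1/5$. Lemma 4(c) gives $L\sim(0.4-0.1\ln5)\epsilon$, and this coefficient exceeds $0.239$. Lemma 5(a) gives $\lambda^*\le6.55\ln(1/\delta)$. Finally, $2\cdot6.55/0.239<55$. For (b), take $\mu$ uniform on the sites, $\eta=1/G$ and $\rho=0$. $\square$

## 4 Comparison With Fixed Designs

The comparisons here are analytical; we report no simulations. Suppose that $S_1$ is ideal except for glitches that multiply its reading by $e^g$, where $g$ is large, and that the other sensors are ideal. All scores are then $0$ or $g$.

First, let the glitch always occur on one thin annulus and never elsewhere. If the annulus contains no training source, the largest training score is 0. With that precision value, every source in the annulus is missed. So the guarantee of [1] cannot be read as holding at each source.

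Second, let the glitch occur with probability $\epsilon'>\eta\epsilon$ everywhere. Then $\gamma^*=0$, but any precision value with average miss probability at most $\eta\epsilon$ is at least $g$. Tightening the average criterion can therefore cost an arbitrary amount of precision.

Repeated measurements distinguish these situations, but choosing their number in advance is costly. The following is the analogue, for our problem, of the non-adaptive bound in [6].

**Proposition 6** *Assume (2), let $\epsilon'>0$, and let $\mu$ have a density. If a procedure satisfies (3) and chooses its sources and numbers of repetitions before measuring, then*

$$l\ge\frac{\epsilon'(1-\epsilon')}{20(\epsilon-\epsilon')^2}\cdot\frac{\ln(1/\eta)\ln(1/\delta)}{\eta}.$$

**Proof** Use the test from Step 1 above, and put $\chi=(\epsilon-\epsilon')^2/(\epsilon'(1-\epsilon'))$. An annulus measured $n$ times has outcome law $(1-\theta)P_a^n+\theta P_b^n$. The laws for $\theta=\rho\eta$ and $\theta=\eta$ are within $\eta$ in total variation, and both are at least $P_a^n/2$. Their affinity $\mathcal A_n$ therefore satisfies

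$$1-\mathcal A_n\le\min\{\eta,\ \eta^2(e^{n\chi}-1)\}\le\frac{\eta n\chi}{\ln(1/\eta)}.$$

The last step uses convexity when $n\chi\le\ln(1/\eta)$, and is immediate otherwise.

Given the design, the annuli are independent. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the whole record has affinity at least $\exp(-2\eta l\chi/\ln(1/\eta))$. Apply (5) and let $\delta'\downarrow\delta$. $\square$

For example, take $\epsilon'=\epsilon/2$ and $\rho=1/2$. Every fixed design needs at least $\ln(1/\eta)\ln(1/\delta)/(20\eta\epsilon)$ measurements. The sequential procedure needs only $O(\ln(1/\delta)/(\eta\epsilon))$.

## 5 Conclusions

Laboratory training can bound the miss probability at individual sources, outside a small part of the region, while keeping the precision value below an oracle benchmark. In the range (2) and for source distributions with a density, the optimal cost as $\eta\to0$ is $(1+o(1))\lambda^*/(\eta L)$. For small $\epsilon$, the constant $L$ is close to $\mathrm{kl}(\epsilon',\epsilon)$.

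The parameters of Section 3.1 were chosen to give a uniform proof. The resulting error terms decay slowly, and we make no claim that the leading constant is approached at practical values of $\eta$. We have not treated $\rho>1-\eta$, errors that are dependent across time, or precision values that vary with position.
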